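# The Computational Threshold for Projection Pursuit of a Non-Gaussian Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery, from $n$ isotropic observations in $\mathbb R^p$, of a $k$-dimensional subspace whose directions all lie at 2-Wasserstein distance at least $\kappa$ from the Gaussian. Wasserstein projection pursuit needs only $O(p)$ observations, but it requires a non-convex search, and for bounded $k$ no efficient method is expected to match it. We show that this changes when $k$ grows. A polynomial-time algorithm estimates the projection onto the subspace with squared error $O(kp/n+p/\sqrt n+1)$. The first term is optimal among all estimators, and low-degree polynomials cannot avoid the second. In the proportional regime this places a computational transition near $k=\sqrt p$. For $p^\delta\le k\le p^{1/2-\delta}$ we locate the transition exactly, at $n=p^2/(2v^2k^2)$, where $v$ solves a one-dimensional variational problem.

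## 1 Introduction

High-dimensional data often contain a subspace of useful features, surrounded by directions that are just as variable but carry no information. Principal component analysis cannot tell the two apart. *Projection pursuit* [FT74, Hub85] looks instead for projections whose distribution is far from Gaussian. The corresponding generative model, a non-Gaussian subspace with an independent Gaussian complement, is known as non-Gaussian component analysis [BKS+06].

When the dimension $p$ is comparable to the sample size $n$, even pure noise has non-Gaussian projections [BKN18, MZ22]. These are mild when $p/n$ is small, because all empirical projections are then close to their population versions [BM22].

Mukherjee, Mukherjee and Ghoshdastidar [MMG23] work in this regime. They assume that *every* direction of the signal space is separated from the Gaussian in the 2-Wasserstein distance. Under a signal-to-noise condition, they show that successive maximisers of the empirical distance approximate a basis of that space. They leave open the design of an efficient algorithm. The same contrast has since been studied for independent component analysis [JBB26, LAH26].

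For one hidden direction the outlook is poor. If the first non-Gaussian moment has order $m\ge3$, lower bounds in several models of computation indicate that about $p^{m/2}$ observations are needed [DKS17, MW21, DH24]. The efficient algorithms of [VX11, TV18, GS19] use polynomially many observations, and their guarantees do not reach the proportional regime. The closest to ours is the reweighted PCA of Tan and Vershynin [TV18]. Like Cardoso's fourth-order method [Car89], it uses the norm of an observation to reweight the covariance.

**Our contributions.** We show that the assumption of [MMG23] makes the problem easier as the signal dimension $k$ grows. Most projections of a high-dimensional law are close to one Gaussian scale mixture [Sud78, DF84]. If all projections are non-Gaussian, the scale must fluctuate, and this forces a large fourth cumulant. We draw three consequences.

1. A polynomial-time algorithm, which does not know $k$, has squared error $O(kp/n+p/\sqrt n+1)$. It works in the proportional regime once $k\gg\sqrt p$.
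2. For $1\ll k\ll\sqrt p$, a positive fraction of the subspace can be recovered in polynomial time as soon as $n$ exceeds $p^2/(2v^2k^2)$, for an explicit constant $v$.
3. Below the same threshold, with the same constant, low-degree polynomials recover nothing.

We solve the recovery problem without maximising the Wasserstein objective globally, and we take the complement to be exactly Gaussian. Our hardness statements are unconditional theorems about polynomials. They are the customary evidence, but not a proof, that all efficient algorithms fail (see [DK22, JV26] for exceptions to this heuristic).

## 2 Set-up

For a law $\Psi$ on $\mathbb R^p$, let $u\sharp\Psi$ be the law of $u^\top X$ when $X\sim\Psi$. Let $\Phi$ be the standard Gaussian law, and let $Z\sim\Phi$ be independent of all other variables. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $P_S$ for the projection onto a subspace $S$.

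**Assumption 1.** The observations $X_1,\dots,X_n$ are i.i.d. copies of $X\sim\Psi$, where:

1. $\mathbb EX=0$, $\mathbb EXX^\top=I_p$, and $\mathbb Ee^{\langle t,X\rangle}\le e^{\sigma^2|t|^2/2}$ for all $t$.
2. There is an unknown $k$-dimensional subspace $U$ such that $d_{W_2}(u\sharp\Psi,\Phi)\ge\kappa>0$ for all unit $u\in U$.
3. With $\Pi=P_U$ and $\Pi^\perp=I-\Pi$, the vector $\Pi^\perp X$ is standard Gaussian on $U^\perp$ and independent of $\Pi X$.

We denote this class by $\mathcal P(k,\kappa,\sigma)$.

**Example 1.** Let $\Pi X=RG$, where $G$ is standard Gaussian on $U$. Here $R\in[0,\sigma]$ is independent of $G$ and non-constant, with $\mathbb ER^2=1$. Every direction in $U$ then has the law of $RZ$.

The least variable admissible scale determines our threshold.

**Definition 1.**$$v=v(\kappa,\sigma)=\inf\{\operatorname{Var}(R^2):\ 0\le R\le\sigma,\ \mathbb ER^2=1,\ d_{W_2}(RZ,\Phi)\ge\kappa\}.$$

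We assume that this set is non-empty. Since $d_{W_2}(RZ,\Phi)^2\le\mathbb E(R-1)^2\le\operatorname{Var}(R^2)$, we have $v\ge\kappa^2$.

**Definition 2.** Let $\mathcal T$ be the fourth cumulant tensor of $X$. A symmetric 4-tensor $B$ acts on matrices by $B(A)_{ab}=\sum_{c,d}B_{abcd}A_{cd}$. For symmetric $A$, put $Y_A(x)=x^\top Ax-\operatorname{tr}A$. Then
$$\mathcal T(A)=\mathbb E\big[Y_A(X)(XX^\top-I)\big]-2A.$$

Independence and subgaussianity give
$$\mathcal T(A)=\Pi\,\mathcal T(\Pi A\Pi)\,\Pi,\qquad \|\mathcal T(A)\|\le C_0\|\Pi A\Pi\|_*,\tag{1}$$
where we take $C_0\ge\max(1,v)$. Positive constants $c,C$ depend only on $\kappa,\sigma$ and on the other fixed parameters of the statement at hand. The loss of an estimator $\hat\Pi$ is $\|\hat\Pi-\Pi\|_F^2$, so the zero estimator has loss $k$.

## 3 Main results

Both algorithms use the Wasserstein assumption only through the following proposition.

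**Proposition 1.** *For each $\delta>0$ there is $k_0$ with the following property. If $\Psi\in\mathcal P(k,\kappa,\sigma)$, $A=\Pi A\Pi\succeq0$ and $\operatorname{tr}A\ge k_0\|A\|$, then*
$$\langle A,\mathcal T(A)\rangle\ge(v-\delta)(\operatorname{tr}A)^2.$$

Thus every sufficiently large part of $U$ is visible at order four. Proofs of the proposition and the theorems are in Section 5.

**Theorem 1** (Efficient recovery from a linear number of observations). *There is a polynomial-time algorithm, given $\kappa$ and $\sigma$ but not $k$, with the following guarantee. If $\Psi\in\mathcal P(k,\kappa,\sigma)$ and $n\ge Cp$, then with probability at least $1-C/p$ it returns a subspace $\hat U$ with $\dim\hat U\le k$ and*
$$\|\Pi^\perp P_{\hat U}\|\le C\sqrt{\frac pn},\qquad k-\dim\hat U\le\|P_{\hat U}-\Pi\|_F^2\le C\Big(\frac{kp}n+\frac p{\sqrt n}+1\Big).$$

Suppose that $p/n\to\gamma$ for a small $\gamma>0$, and that $k\gg\sqrt p$. The algorithm then finds all but an $O(\gamma)$ fraction of the signal space, and estimates $k$ to the same relative accuracy. The map $u\mapsto u\sharp\Psi$ is 1-Lipschitz for $d_{W_2}$, so every recovered direction is at distance at least $\kappa-C\sqrt\gamma$ from $\Phi$.

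The theorem becomes informative when $n$ is a large multiple of $p+p^2/k^2$. We next identify the exact multiple in the second term.

**Theorem 2** (Recovery above the threshold). *Fix $\epsilon>0$, and let $k\to\infty$ with $k^2/p\to0$. Suppose that*
$$n\ge(1+\epsilon)\,n_*,\qquad n_*=\frac{p^2}{2v^2k^2}.$$
*There is a polynomial-time algorithm, given $k,\kappa,\sigma,\epsilon$, with the following guarantee for all large $p$. For every $\Psi\in\mathcal P(k,\kappa,\sigma)$, with probability at least $1-\epsilon$, it returns $\hat U$ with $\dim\hat U\ge ck$ and $\|\Pi^\perp P_{\hat U}\|\le C\sqrt{p/n}$.*

The exponent of the running time depends on $\kappa,\sigma,\epsilon$. The algorithm sums statistics indexed by plane trees, and $n_*$ corresponds to the singularity of the Catalan series.

For the converse we use a small perturbation of Example 1. Fix a non-constant $R$, bounded away from $0$ and $\infty$, with $\mathbb ER^2=1$. Put $\xi=R^2-1$ and $v_R=\mathbb E\xi^2$. Let $\Theta\in\mathbb R^{p\times k}$ have i.i.d. $N(0,1/p)$ entries, conditioned on $\|\Theta^\top\Theta-I\|\le p^{-1/5}$. With independent copies $\xi_i$ of $\xi$, draw
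$$X_i\sim N(0,I+\xi_i\Theta\Theta^\top),\qquad U=\operatorname{range}\Theta.\tag{2}$$

**Theorem 3** (Polynomials fail below the threshold). *Fix $\epsilon>0$. In model (2), suppose that*
$$n\le(1-\epsilon)\frac{p^2}{2v_R^2k^2},\qquad 1\le D\le c\min\Big\{\sqrt k,\ \frac p{k^2}\Big\}.$$
*As $p\to\infty$, every matrix-valued polynomial $f(X_1,\dots,X_n)$ of degree at most $D$ satisfies*
$$\mathbb E\|f-\Pi\|_F^2\ge(1-o(1))k.$$

The following corollaries are proved in Appendix A. Risk means worst-case expected loss over $\mathcal P(k,\kappa,\sigma)$.

**Corollary 1** (The threshold is exact). *Suppose that $v(\cdot,\sigma)$ is finite and continuous at $\kappa$, and that $p^\delta\le k\le p^{1/2-\delta}$. If $n\le(1-\epsilon)n_*$, every polynomial of degree at most $p^{\delta/3}$ has risk at least $(1-o(1))k$.*

Since $v(\cdot,\sigma)$ is monotone, the continuity condition excludes only countably many $\kappa$.

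**Corollary 2** (Both terms of the rate are needed). *Let $\sigma\ge2$, let $\kappa$ be below an absolute constant, and let $2k\le p\le n$ with $p$ large.*

1. *Every estimator has risk at least $c\,kp/n$.*
2. *Let $r=\lfloor\min\{k,\ cp/\sqrt{n+Dp}\}\rfloor$. If $1\le D\le c\sqrt r$, every polynomial of degree at most $D$ has risk at least $r/2$.*

Theorem 1 therefore attains the statistical minimax rate when $\sqrt n\le k\le p/2$. In the proportional regime, polynomials of polylogarithmic degree miss $\sqrt p/\operatorname{polylog}p$ directions, provided that $k$ is at least this large.

## 4 Conclusion

In the Wasserstein model, a large signal space reveals itself through its radial fluctuations. Most of the gap between statistical and efficient recovery closes once $k$ exceeds $p/\sqrt n$. Two questions remain. One is the exact constant when $k\asymp\sqrt p$, where our lower bound on $k$ loses a factor $\sqrt D$. The other is the case, also allowed in [MMG23], of a complement that is only approximately Gaussian.

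## 5 Proofs

### 5.1 Proof of Proposition 1

It suffices to take a sequence of laws and matrices with $\operatorname{tr}A=1$ and $\|A\|\to0$, and to show that $\liminf\langle A,\mathcal T(A)\rangle\ge v$. Put $R=(X^\top AX)^{1/2}$. Its moments are bounded, so we may pass to a subsequence along which $R\to R_\infty$ in law and in all moments. In particular, $\mathbb ER_\infty^2=1$.

Let $g\sim N(0,A)$, and let $\mu_g$ be the law of $\langle g,X\rangle$ given $g$. Then $\mathbb E\mu_g$ is the law of $RZ$, and $\operatorname{Var}|g|^2\le2\|A\|$.

For 1-Lipschitz $f$, isotropy makes $g\mapsto\int f\,d\mu_g$ 1-Lipschitz. Its variance is at most $\|A\|$ by the Gaussian Poincaré inequality. Hence $\mu_g$ converges weakly, in probability, to the law of $R_\infty Z$. Its second moment $|g|^2$ tends to 1, so the convergence also holds in $d_{W_2}$. Since $g\in U$, we have $d_{W_2}(\mu_g,N(0,|g|^2))\ge\kappa|g|$. Therefore $d_{W_2}(R_\infty Z,\Phi)\ge\kappa$.

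For each fixed $t$,
$$\mathbb Ee^{t^2R^2/2}=\mathbb Ee^{t\langle g,X\rangle}\le\mathbb Ee^{\sigma^2t^2|g|^2/2}\longrightarrow e^{\sigma^2t^2/2}.$$
Fatou's lemma and $t\to\infty$ give $R_\infty\le\sigma$. Consequently,
$$\langle A,\mathcal T(A)\rangle=\operatorname{Var}(R^2)-2\|A\|_F^2\longrightarrow\operatorname{Var}(R_\infty^2)\ge v.\qquad\square$$

### 5.2 Proof of Theorem 1

Every call to one of the next two lemmas uses fresh observations.

**Lemma 1.** *Fix a symmetric $A$, a number $s\ge\|A\|_F+\|\Pi A\Pi\|_*$, and $m\ge p$. Let $[y]$ denote $y$ clipped to $[-t,t]$, where $t=s\sqrt{m/p}$. Define*
$$\hat{\mathcal T}(A)=\frac1m\sum_{i\le m}[Y_A(X_i)]\,(X_iX_i^\top-I)-2A.$$
*With probability at least $1-e^{-p}$, we have $\|\hat{\mathcal T}(A)-\mathcal T(A)\|\le Cs\sqrt{p/m}$.*

*Proof.* Split $A$ into blocks along $U\oplus U^\perp$. By the triangle inequality, the $U$-block contributes at most $C\|\Pi A\Pi\|_*$ to $\|Y_A\|_{L^4}$. The mixed block is conditionally Gaussian and the last block is a Gaussian chaos, so each contributes at most $C\|A\|_F$. Thus $\|Y_A\|_{L^4}\le Cs$.

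For a unit vector $u$, put $Q_u=\langle u,X\rangle^2-1$. Clipping changes $\mathbb EY_AQ_u$ by at most $\mathbb E[Y_A^2|Q_u|]/t\le Cs^2/t$. Moreover, $\mathbb E|[Y_A]Q_u|^j\le j!\,C^js^2t^{j-2}$ for $j\ge2$. Bernstein's inequality and a union bound over a $1/4$-net bound the fluctuation by $C(s\sqrt{p/m}+tp/m)$. $\square$

We also record a perturbation bound. Let $M=\Pi M\Pi$ and $\hat M$ be symmetric, with $\|\hat M-M\|\le\eta<\lambda$. Let $S$ be the spectral subspace of $\hat M$ for $[\lambda,\infty)$. Since $\Pi^\perp\hat M=\Pi^\perp(\hat M-M)$,
$$\|\Pi^\perp P_S\|\le\eta/\lambda,\qquad\#\{\text{eigenvalues of }M\ge\lambda+\eta\}\le\dim S\le k.\tag{3}$$

The next lemma turns a weakly correlated subspace into an accurate one. It keeps errors from accumulating over successive rounds.

**Lemma 2.** *For each $b>0$ there are $k_1$ and $C$ with the following property. Suppose we are given a subspace $V$ with $|\Pi z|^2\ge b|z|^2$ on $V$, and $2m\ge Cp$ observations. In polynomial time we can compute $S$ such that, with probability at least $1-2e^{-p}$,*
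$$\dim V-k_1\le\dim S\le k,\qquad\|\Pi^\perp P_S\|\le C\sqrt{p/m}.$$

*Proof.* Return $\{0\}$ if $\dim V<k_1$. Otherwise let
$$\mathcal A=\{A:\ 0\preceq A\preceq P_V/k_1,\ \operatorname{tr}A=1\}.$$
For large $k_1$, Proposition 1 gives $\mathbb EY_A^2\ge b^2v/2=:4c_1$ on $\mathcal A$.

Let $\varphi(y)=y^2$ for $|y|\le L$, and $\varphi(y)=2L|y|-L^2$ otherwise. Minimise $m^{-1}\sum_i\varphi(Y_A(X_i))$ over $\mathcal A$ to a small constant accuracy. This is a convex program; call its output $\hat A$.

Uniformly on $\mathcal A$, we have $|\mathbb E\varphi(Y_A)-\mathbb EY_A^2|\le C/L$. By symmetrisation and contraction [LT91, Theorem 4.12], the $L^p$ norm of the uniform sampling error is at most $CL$ times that of
$$\Big\|\frac1m\sum_i\pm(X_iX_i^\top-I)\Big\|,$$
where the signs are independent and uniform. That norm is at most $C\sqrt{p/m}$, by the same net argument as above. Given $\delta>0$, we may therefore choose $L$, and then $m/p$, so large that
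$$\mathbb EY_{\hat A}^2\le\min_{A\in\mathcal A}\mathbb EY_A^2+\delta$$
with probability at least $1-e^{-p}$. Here expectations are over a new observation.

Compare $\hat A$ with $\hat A+\sqrt\delta(A-\hat A)$, for $A\in\mathcal A$. This gives $\mathbb EY_{\hat A}Y_A\ge4c_1-C\sqrt\delta$. Hence, for small $\delta$ and large $k_1$,
$$\langle A,\mathcal T(\hat A)\rangle\ge4c_1-C\sqrt\delta-2/k_1\ge2c_1\qquad\text{for all }A\in\mathcal A.$$
So the $k_1$ smallest eigenvalues of the compression of $\mathcal T(\hat A)$ to $V$ have mean at least $2c_1$. By interlacing, $\mathcal T(\hat A)$ has at least $\dim V-k_1$ eigenvalues of size at least $2c_1$. Estimate it by Lemma 1 with $s=2$, and apply (3) with $\lambda=c_1$. $\square$

*Proof of Theorem 1.* We may assume that $p$ is large. Proposition 1, (1) and the Gaussian part of $X$ give $\operatorname{Var}|X|^2\asymp k^2+p$. Also $\|Y_I\|_{L^4}\le C(k+\sqrt p)$. By Chebyshev's inequality, a quarter of the sample therefore yields a number $K$ with
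$$k\le K\le C(k+\sqrt p),$$
except with probability $C/n$.

Set $c_2=v/(80C_0)$ and $b=v/(320C_0)$. Choose in turn a small constant $\eta$ and large constants $C_1,C_2$. Define
$$d_t=(1-c_2)^tK,\qquad m_t=\Big\lceil C_1\Big(\frac{Kp}{d_t}+\frac{p^2}{d_t^2}\Big)\Big\rceil,\qquad\Delta=C_2\Big(\frac{Kp}n+\frac p{\sqrt n}+1\Big).$$
Start from $S_0=\{0\}$. While $d_t>\Delta$, perform the following round.

- Put $Q=I-P_{S_t}$. Compute $\hat{\mathcal T}(Q)$ from $m_t$ observations, with $s=\sqrt p+2d_t$.
- Let $N$ be the spectral subspace of $Q\hat{\mathcal T}(Q)Q$ for $[vd_t/40,\infty)$.
- Obtain $S_{t+1}$ by applying Lemma 2 to $S_t\oplus N$, with $m=m_t$.

The sample sizes grow geometrically, so the rounds use at most $n/2$ observations when $C_2$ is large. We prove by induction that
$$0\le k-\dim S_t\le d_t,\qquad\|\Pi^\perp P_{S_t}\|^2\le\eta d_t/K.\tag{4}$$

Write $d=d_t$, $h=k-\dim S_t$, $A=\Pi Q\Pi$ and $M=\mathcal T(Q)$. Then $h\le\operatorname{tr}A\le h+\eta d$, so $\|M\|\le2C_0d$. Lemma 1 gives $\|\hat{\mathcal T}(Q)-M\|\le\eta d$.

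*Lemma 2 applies.* A unit vector $z\in N$ satisfies
$$vd/80\le z^\top Mz\le2C_0d\,|\Pi z|^2,$$
so $|\Pi z|^2\ge2b$. For a unit vector $z'\in S_t$, we have $|\Pi z'|^2\ge1-\eta$ and $|\langle\Pi z,\Pi z'\rangle|=|\langle z,\Pi^\perp z'\rangle|\le\sqrt\eta$. For small $\eta$, the hypothesis of Lemma 2 follows.

*The round makes progress.* Suppose that $h\ge d/2$. Proposition 1 gives $\langle A,M\rangle\ge vd^2/8$. Choose an $h$-dimensional subspace $U_0\subseteq U\cap S_t^\perp$. The matrix $A-P_{U_0}$ is positive semidefinite with trace at most $\eta d$. Hence $\operatorname{tr}(P_{U_0}M)\ge vd^2/10$.

The compression of $M$ to $U_0$ has at most $d$ eigenvalues, each at most $2C_0d$. At least $2c_2d$ of them must therefore exceed $vd/20$. It follows that $\dim N\ge2c_2d$.

Since $k_1\le c_2d$, we obtain $k-\dim S_{t+1}\le(1-c_2)d$. This bound is immediate if $h<d/2$. Finally, $\|\Pi^\perp P_{S_{t+1}}\|^2\le Cp/m_t\le\eta d_{t+1}/K$. This proves (4).

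Apply Lemma 2 once more, with the last quarter of the sample, to obtain $\hat U$. Then $k-\dim\hat U\le\Delta+k_1$ and $\|\Pi^\perp P_{\hat U}\|\le C\sqrt{p/n}$. The theorem follows from $p^{3/2}/n\le p/\sqrt n$ and the identity
$$\|P_{\hat U}-\Pi\|_F^2=k-\dim\hat U+2\|\Pi^\perp P_{\hat U}\|_F^2.$$
There are $O(\log p)$ rounds, so the failure probability is at most $C/p$. $\square$

### 5.3 Proof of Theorem 2

Repeated sample splitting loses a constant factor. Instead we reuse one sample, summing over distinct indices in the spirit of [HS17].

Split the data into batches of sizes $n_1\sim(1+\epsilon/3)n_*$, $n_2\sim\epsilon n_*/3$ and $n_3\ge cn$. Put
$$\theta=\lim\frac{n_1k^2}{2p^2}>\frac1{4v^2},\qquad\bar{\mathcal T}=\mathcal T/k,\qquad\tau(A)=\operatorname{tr}(\Pi A)/k.$$
By (1), $\|\bar{\mathcal T}(A)\|\le C_0\|A\|$.

**Step 1: tree statistics.** A rooted plane tree is an ordered list $T=(T_1,\dots,T_j)$ of such trees. The empty list is the one-vertex tree $\bullet$. Write $|T|$ for the number of edges.

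Given a symmetric 4-tensor $B_e$ for each edge, define
$$M_\bullet=I,\qquad M_T=B_{e_1}(M_{T_1})\cdots B_{e_j}(M_{T_j}),$$
where $e_1,\dots,e_j$ are the edges at the root.

The fourth Hermite tensor satisfies $\mathbb E\,\mathrm{He}_4(X)=\mathcal T$. Let $\hat A_T$ be the average of $M_T$ with $B_e=\mathrm{He}_4(X_{i(e)})/k$, over all injections $i$ of the edges into $[n_1]$. Its mean $A_T$ is obtained by setting every $B_e=\bar{\mathcal T}$. For fixed $T$, it is computable in polynomial time.

Extend these definitions linearly to finite combinations $a=\sum_Ta_TT$, and set
$$\|a\|^2=\sum_Ta_T^2\,\theta^{-|T|},\qquad H(a)=\bar{\mathcal T}(A_a).$$
Call $a$ *symmetric* if $a_T$ is unchanged by reversing the order of the children at any vertex. In that case $\hat A_a$ is a symmetric matrix. The next lemma is proved in Appendix B.

**Lemma 3.** *For fixed symmetric $a$, uniformly over $\mathcal P(k,\kappa,\sigma)$,*
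$$\mathbb E\|\hat A_a\|_F^2\le(\|a\|^2+o(1))\,p,\qquad\mathbb E\|\Pi(\hat A_a-A_a)\Pi\|_F^2=o(k).$$

Let $a^{[j]}$ give the tree $(T_1,\dots,T_j)$ the coefficient $\prod_la_{T_l}$. This operation preserves symmetry, and
$$A_{a^{[j]}}=H(a)^j,\qquad\|a^{[j]}\|=(\|a\|/\sqrt\theta)^j.\tag{5}$$

**Step 2: a combination whose signal beats its noise.** We construct symmetric $a',a''$ of norm at most $0.95\sqrt\theta$, and a constant $c_3>0$, all independent of $\Psi$. They have the following property for large $k$: one of $H(a')$ and $H(a'')$ has at least $c_3k$ eigenvalues of modulus at least 1.

Put $\beta=\sqrt\theta/2$, so that $\omega:=1-1/(4\beta v)>0$. Choose an even $J$ and $\delta>0$ with $(3/4)^{J+1}+4\delta<\omega/2$. Define
$$a_0=\bullet,\qquad a_{t+1}=\sum_{j=0}^J(\beta a_t)^{[j]}.$$
The summands have disjoint supports, so (5) gives $\|a_t\|^2\le2$ by induction. The coefficients increase with $t$, and hence $\|a_{t+1}-a_t\|\to0$. For a large fixed $t$, both
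$$a'=\tfrac43\beta a_t,\qquad a''=\beta(a_{t+1}-a_t)/\delta$$
have the required norm.

Write $H=\frac34H(a')$, and let $A=\sum_{j=0}^JH^j$, viewed as a matrix on $U$. It has bounded norm, and $A\succeq\Pi/2$ because $J$ is even. Moreover,
$$\beta\bar{\mathcal T}(A)=H+\delta H(a''),\qquad AH=A-\Pi+H^{J+1}.$$
Proposition 1 gives
$$\beta v\,\tau(A)^2\le\tau(A)-1+\tau(H^{J+1})+\delta\,\tau\big(AH(a'')\big)+o(1).$$
Suppose the claimed property fails. Then $\tau(A)\le4+O(c_3)$, and the last two traces contribute at most $(3/4)^{J+1}+4\delta+O(c_3)$. But $\beta vx^2-x+1\ge\omega$ for every real $x$. This is a contradiction for small $c_3$.

**Step 3: amplification.** For $a\in\{a',a''\}$, let $\tilde a=a^{[2j]}$. Then $\|\tilde a\|\le0.95^{2j}$.

For the choice of $a$ supplied by Step 2, the matrix $B=A_{\tilde a}=H(a)^{2j}$ is positive semidefinite, with $\tau(B)\ge c_3$. Proposition 1 gives
$$\tau\big(BH(\tilde a)\big)\ge4\lambda\,\tau(B),\qquad\lambda:=vc_3/8.$$
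Both matrices have bounded norm. Hence $H(\tilde a)$ has at least $c(j)k$ eigenvalues above $2\lambda$. Note that $\lambda$ does not depend on $j$.

Fix a small $\eta>0$, and then a large $j$. Write $\hat A=\hat A_{\tilde a}$. By Lemma 3 and Markov's inequality, with probability at least $1-\epsilon/2$ both choices of $a$ satisfy
$$\|\hat A\|_F\le\eta\sqrt p,\qquad\|\Pi(\hat A-A_{\tilde a})\Pi\|_*=o(k).$$
On this event $\|\Pi\hat A\Pi\|_*=O(k)=o(\sqrt p)$. Apply Lemma 1 to the second batch with $s=2\eta\sqrt p$. Together with (1), it gives
$$\|\hat{\mathcal T}(\hat A)/k-H(\tilde a)\|\le\frac{C\eta p}{k\sqrt{n_2}}+o(1)\le\lambda/4,$$
provided that $\eta$ is small enough.

Take the spectral subspace for $[\lambda,\infty)$ of each of the two estimates, and keep the larger one, $V$. By (3), $\dim V\ge c(j)k$ and $\|\Pi^\perp P_V\|\le1/4$. Lemma 2, applied with the third batch, completes the proof. $\square$

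### 5.4 Proof of Theorem 3

We adapt the cumulant method of Schramm and Wein [SW22] to noise that is not additive, and evaluate the resulting sum at its exact exponential rate. Sharp estimation thresholds for other models were obtained by Sohn and Wein [SoW25].

Let $B=\Theta\Theta^\top-(k/p)I$. We will prove that
$$(\mathbb E\langle B,f\rangle)^2\le C\frac{k^2}p\,\mathbb E\|f\|_F^2.\tag{6}$$
This implies $\mathbb E\|f-B\|_F^2\ge\mathbb E\|B\|_F^2-Ck^2/p$. Since $\|B-\Pi\|_F^2=o(k)$, the theorem follows.

For a power series $G(t)=\sum_\alpha G_\alpha t^\alpha$ in $t=(t_1,\dots,t_n)\in(\mathbb R^p)^n$, write
$$\|G\|_d^2=\sum_{|\alpha|=d}\alpha!\,\|G_\alpha\|_F^2.$$

**Step 1: duality.** Let $\mathbf X=(X_1,\dots,X_n)$ and
$$F(t)=\frac{\mathbb E[Be^{\langle t,\mathbf X\rangle}]}{\mathbb Ee^{\langle t,\mathbf X\rangle}}.$$
Comparing Taylor coefficients gives $\mathbb E[B_{ab}f_{ab}]=\mathbb E[F_{ab}(\partial)f_{ab}]$.

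Given $\Theta$ and the $\xi_i$, the vector $\mathbf X$ is Gaussian. Its covariance $\Lambda$ satisfies $\Lambda^{-1}\preceq I_n\otimes(I+C\Theta\Theta^\top)$. The Hermite expansion gives
$$\mathbb E[f_{ab}^2\mid\Lambda]=\sum_d\frac1{d!}\big\|(\Lambda^{1/2})^{\otimes d}\,\mathbb E[\nabla^df_{ab}\mid\Lambda]\big\|_F^2.$$
By Cauchy–Schwarz,
$$(\mathbb E\langle B,f\rangle)^2\le\mathbb E\|f\|_F^2\ \sum_{d\le D}\|F\|_d^2\,\big\|\mathbb E(I+C\Theta\Theta^\top)^{\otimes d}\big\|.\tag{7}$$

The last operator norm is bounded. Removing the conditioning on $\Theta$ costs at most a factor 2. Wick's formula then writes $\mathbb E(\Theta\Theta^\top)^{\otimes j}$ as a sum of at most $(2j)^j$ terms, each factorising over cycles. A cycle through $l$ factors has norm at most $kp^{-l}p^{\lfloor l/2\rfloor}\le(k/p)^{l/2}$. The norm in (7) is thus at most $2\sum_j(CD\sqrt{k/p})^j\le4$.

It remains to show that $\sum_{d\le D}\|F\|_d^2\le Ck^2/p$.

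**Step 2: reduction to a scalar series.** After cancelling $e^{|t|^2/2}$, we have $F=\mathbb E[B\mathcal E]/\mathcal Z$, where
$$\mathcal E=\exp\Big(\tfrac12\sum_i\xi_i|\Theta^\top t_i|^2\Big),\qquad\mathcal Z=\mathbb E\mathcal E.$$

We may compute these formal series with unconditioned $\Theta$. Indeed, the excluded event has probability at most $e^{-cp^{3/5}}$, while $D\le p^{1/4}$ and $n\le Cp^2$. By Cauchy–Schwarz, each coefficient of degree at most $D$ in the numerator or denominator changes by at most $p^{CD}e^{-cp^{3/5}}$. The coefficients of the ratio are polynomials in these, so $\|F\|_d$ changes by a negligible amount of the same form.

Gaussian integration by parts in $\Theta$ now gives
$$F_{ab}=\frac1p\,L_{ab}\log\mathcal Z,\qquad L_{ab}=\sum_it_{ia}\partial_{t_{ib}}.$$
For the norm $\|\cdot\|_d$, the adjoint of $L_{ab}$ is $L_{ba}$. On polynomials of degree $d$,
$$\sum_{a,b}L_{ba}L_{ab}=pd+\sum_{i,j,a,b}t_{jb}t_{ia}\partial_{t_{ja}}\partial_{t_{ib}}.$$
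The last sum acts on coefficient tensors as $d(d-1)$ transpositions of indices. Consequently,
$$\|F\|_d^2\le\frac{2d}p\,\|\log\mathcal Z\|_d^2.$$
Only even degrees occur. It therefore suffices to prove
$$\mathcal S:=\sum_{1\le e\le D/2}e\,\|\log\mathcal Z\|_{2e}^2\le Ck^2.\tag{8}$$

**Step 3: connected graphs.** Put $g_{ij}=\langle t_i,t_j\rangle$. Let $\Gamma$ be a multigraph on $[n]$ with even degrees $2m_i$. Let $e$ be its number of edges, and $N$ its number of non-isolated vertices. Isolated vertices are ignored throughout. Set
$$g^\Gamma=\prod_{i\le j}g_{ij}^{\Gamma_{ij}},\qquad\Gamma!=\prod_{i<j}\Gamma_{ij}!\,\prod_i2^{\Gamma_{ii}}\Gamma_{ii}!.$$
Pairing the half-edges at every vertex decomposes $\Gamma$ into circuits. Let $\mathcal J(\Gamma)$ be the sum of $k^{\#\text{circuits}}$ over all such pairings. This is the circuit partition polynomial; see [MR10]. Wick's formula gives
$$\mathbb E_\Theta\mathcal E=\det\big(I-\operatorname{diag}(\xi)g/p\big)^{-k/2}=\sum_\Gamma\frac{g^\Gamma}{p^e\,\Gamma!}\,\mathcal J(\Gamma)\prod_i\xi_i^{m_i}.\tag{9}$$

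Let $\psi_l$ be the cumulants of $\xi$. Expand $\mathbb E\xi^{m_i}$ in cumulants, over set partitions of the $m_i$ pairs at vertex $i$. By the exponential formula, $\log\mathcal Z$ retains exactly the terms that remain connected after each vertex is split according to its partition.

The coefficient of $g^\Gamma/\Gamma!$ in $\log\mathcal Z$ thus vanishes unless $\Gamma$ is connected. Its modulus is at most $p^{-e}\mathcal J(\Gamma)\prod_iw_{m_i}$, where
$$\sum_m\frac{w_mx^m}{m!}=\exp\Big(\sum_l\frac{|\psi_l|x^l}{l!}\Big).$$
Since $\xi$ is bounded and centred, $w_1=0$, $w_2=v_R$ and $w_m\le C^mm!$.

We need two estimates. First, for a sum over graphs with $e$ edges,
$$\Big\|\sum_\Gamma q_\Gamma\frac{g^\Gamma}{\Gamma!}\Big\|_{2e}^2\le p(p+2)\cdots(p+2e-2)\sum_\Gamma\frac{q_\Gamma^2}{\Gamma!}.\tag{10}$$
To see this, write the polynomial as $\sum_{\mathbf i\in[n]^{2e}}Q_{\mathbf i}\,g_{i_1i_2}\cdots g_{i_{2e-1}i_{2e}}$, with $Q_{\mathbf i}=q_\Gamma/(2^ee!)$. Its squared norm is $\sum_{\pi\in S_{2e}}\langle Q,\pi Q\rangle p^{l(\pi)}$. Here $l(\pi)$ counts the cycles formed by the standard matching and its image under $\pi$. Now use $|\langle Q,\pi Q\rangle|\le\|Q\|_F^2$ and
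$$\sum_\pi p^{l(\pi)}=2^ee!\,p(p+2)\cdots(p+2e-2).$$

Second, for connected $\Gamma$ with $2e\le D$,
$$\mathcal J(\Gamma)\le k(k+D)^{e-N}\le Ck^{e-N+1}.\tag{11}$$
We use induction on $e-N$. If $e=N$, the graph is a single circuit. Otherwise fix a half-edge at a vertex of degree at least four. Sum over its partner, splitting the pair off as a new vertex. At most one partner disconnects the graph, and it contributes at most $k^2(k+D)^{e-N-1}$. Each of the at most $D$ other partners contributes at most $k(k+D)^{e-N-1}$. This proves the first inequality, and the second uses $D^2\le k$.

Combining these estimates,
$$\mathcal S\le C\sum_{\substack{\Gamma\text{ connected}\\ e\le D/2}}e\,p^{-e}k^{e-N+1}\,\frac{\mathcal J(\Gamma)}{\Gamma!}\prod_iw_{m_i}^2.\tag{12}$$

**Step 4: reduction to trees.** Fix $N$ vertices with half-degrees $\mathbf m=(m_1,\dots,m_N)$. Partition a set of $e$ elements into blocks of these sizes. A permutation $\pi$ of this set defines a graph, with one edge from the block of $x$ to the block of $\pi(x)$ for each element $x$. Expanding the determinant in (9) in traces gives
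$$\frac{\mathcal J(\Gamma)}{\Gamma!}=\frac1{\prod_im_i!}\sum_{\pi\text{ defining }\Gamma}(k/2)^{\operatorname{cyc}\pi}.$$

Form the incidence multigraph between the blocks and the cycles of $\pi$, with one edge per element. It is connected exactly when $\Gamma$ is. Its cycle rank is then $\rho=e-N+1-\operatorname{cyc}\pi$. Let $h(\mathbf m)$ count the permutations for which it is a tree.

If $\rho>0$, choose an element on a cycle of the incidence graph. Remove it from its $\pi$-cycle and make it a fixed point. This preserves connectedness and lowers $\rho$ by one. It can be undone in at most $e^2$ ways. Hence
$$\sum_{\pi\text{ connected}}(k/2)^{\operatorname{cyc}\pi}\le h(\mathbf m)(k/2)^{e-N+1}\sum_{\rho\ge0}(2e^2/k)^\rho\le2h(\mathbf m)(k/2)^{e-N+1}.$$
Substituting in (12) gives $\mathcal S\le Ck^2y$, where
$$y=1+\sum_{N\ge1}\frac1{N!}\sum_{\mathbf m}e\,h(\mathbf m)\prod_i\alpha_{m_i},\qquad\alpha_m=\frac{n\,w_m^2\,(k^2/2)^{m-1}}{m!\,p^m}\,\mathbf 1_{\{2\le m\le D/2\}}.$$

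The factor $e$ marks an element as a root. The cycle of the root is a sequence of elements in distinct blocks. In a block of size $m$ there are $m$ choices for this element. Each of the other $m-1$ elements continues along its own cycle, through a possibly empty sequence of the same kind. Thus $y$ is the increasing limit of
$$y_0=1,\qquad y_{l+1}=\sum_{j\ge0}\Big(\sum_mm\,\alpha_m\,y_l^{m-1}\Big)^j.$$
Our hypotheses give, for a small enough constant $c$ in the bound on $D$,
$$\sum_mm\,\alpha_m2^{m-1}\le\frac{nv_R^2k^2}{p^2}+C\sum_{m\ge3}\Big(\frac{CDk^2}p\Big)^{m-2}\le\frac12.$$
By induction, $y_l\le2$ for all $l$. This proves (8), and hence (6). $\square$

## A Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* By continuity, there is an $R$ that is admissible in Definition 1 for some $\kappa'>\kappa$, with $\operatorname{Var}(R^2)$ arbitrarily close to $v$. Shrink $R^2$ slightly towards 1. It is then bounded away from $0$ and $\sigma^2$, and still $d_{W_2}(RZ,\Phi)>\kappa$.

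Given $\Theta$, model (2) is isotropic, with an independent Gaussian complement. A unit vector $u\in U$ has $|\Theta^\top u|^2=1+o(1)$, uniformly in $u$. The model therefore belongs to $\mathcal P(k,\kappa,\sigma)$ for large $p$. Apply Theorem 3 with $\epsilon/2$. $\square$

*Proof of Corollary 2.* Let $\xi=\pm1/2$ with equal probabilities.

For the first claim, use Example 1 with $R^2=1+\xi$. By convexity, the Kullback–Leibler divergence between the laws with projections $\Pi$ and $\Pi'$ is at most
$$\mathbb E\Big[\frac{\xi^2}{4(1+\xi)}\Big]\|\Pi-\Pi'\|_F^2.$$
At least half of all matrices $M\in\{\pm p^{-1/2}\}^{(p-k)\times k}$ have bounded norm. Among them, a greedy choice gives $e^{ckp}$ matrices at pairwise Hamming distance at least $ckp$. For small $\delta$, the projections onto the graphs of the maps $\delta M$ have pairwise squared distances of order $\delta^2k$. Fano's inequality with $\delta^2=cp/n$ proves the claim.

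For the second claim, place this example on a fixed subspace of dimension $k-r$. Independently, place model (2), with signal dimension $r$, on its orthogonal complement.

A unit signal direction has the law of $\sqrt{1+a\xi+a'\xi'}\,Z$, where $\xi'$ is an independent copy of $\xi$, $a,a'\ge0$ and $a+a'=1+o(1)$. Its fourth cumulant is at least $1/3$, and its sixth moment is bounded. Its distance from $\Phi$ is therefore at least an absolute constant. So the combined law belongs to $\mathcal P(k,\kappa,\sigma)$.

Now condition on the coordinates in the fixed subspace, and apply Theorem 3 in dimension $p-k+r\ge p/2$. $\square$

## B Proof of Lemma 3

**A covariance bound.** Let $\Sigma=\Pi^\perp+C\sqrt k\,\Pi$. For a tensor $B$, let $B^\Sigma$ be the result of applying $\Sigma^{1/2}$ to every index. For symmetric 4-tensors, we claim that
$$\mathbb E\langle B,\mathrm{He}_4(X)\rangle^2\le24\,\|B^\Sigma\|_F^2.\tag{13}$$

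Split the left side according to the number $j$ of indices in $U$. The parts are orthogonal, since they have different Hermite degrees in $\Pi^\perp X$. For $j=0$ the constant is exactly 24.

For $1\le j\le4$, the second-moment operator of $(\Pi X)^{\otimes j}$ has norm at most
$$\big(\mathbb E\langle\Pi X,\Pi X'\rangle^{2j}\big)^{1/2}\le Ck^{j/2},$$
where $X'$ is an independent copy of $X$. Contracting two indices in $U$ multiplies a Frobenius norm by at most $\sqrt k$. The same bound therefore holds for the $j$th Hermite tensor of $\Pi X$. This proves (13).

**Networks.** We view $M_T$ as a tensor network, with one four-legged node per edge of $T$ and $2|T|+1$ wires. It consists of a path between two external ends, together with a cycle through each node and its children.

Write $\mathrm{He}_4(X_i)/k=\bar{\mathcal T}+\Xi_i$, and expand $\hat A_T$ according to the set of nodes that carry $\Xi$. If there are $s$ such nodes, each matrix entry has the form $\langle B,\bar\Xi_s\rangle$. Here $\bar\Xi_s$ is the average of $\Xi_{i_1}\otimes\dots\otimes\Xi_{i_s}$ over distinct indices, and $B$ is the network with these nodes deleted.

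Symmetrise $B$ over the nodes and take tensor powers of (13). Since $n_1k^2\sim2\theta p^2$, we obtain
$$\mathbb E\langle B,\bar\Xi_s\rangle^2\le\frac{1+o(1)}{(2\theta p^2)^s}\sum_\pi\langle B^\Sigma,\pi B^\Sigma\rangle.\tag{14}$$
The sum is over permutations of the $4s$ legs that preserve their partition into nodes.

**Terms in which every node carries $\Xi$.** Terms with different $s$ are orthogonal, and $s=0$ contributes $a_\bullet^2p$. For $s\ge1$, apply (14) to the combination of all trees with $s$ edges, and sum over the matrix entries.

Each resulting term glues two networks into closed strands. A strand that uses $j$ wires from each network contributes at most
$$\operatorname{tr}\Sigma^{2j}\le p+C^{2j}k^{j+1}.$$
This is $(1+o(1))p$ for $j=1$, and $o(p^j)$ for $j\ge2$. Only gluings that match wires one to one can contribute at order $p^{2s+1}$. These are the network isomorphisms that fix the external ends.

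For a given $T$, such isomorphisms onto networks of plane trees $T'$ correspond to the $2^s$ orientations of its cycles. In each case $a_{T'}=a_T$, by symmetry. The total over $s$ is therefore at most $(\|a\|^2+o(1))p$.

**Pieces carrying $\bar{\mathcal T}$.** We claim that a connected network of at least one, and boundedly many, copies of $\bar{\mathcal T}$, with $L\ge1$ free legs, has squared Frobenius norm $O(k^{L/2})$.

Allow wires to carry matrices on $U$ of bounded norm. Since $\|\bar{\mathcal T}(A)\|\le C_0\|A\|$, a node with a loop can be absorbed into a wire. Repeat this as long as possible. If no node remains, then $L=2$ and the claim is clear.

Otherwise $m$ nodes and $l$ internal wires remain, with no loops and $4m=2l+L$. At each node, write
$$k\bar{\mathcal T}=\mathbb E(\Pi X)^{\otimes4}-\mathbb EG^{\otimes4},$$
where $G$ is standard Gaussian on $U$, using independent vectors at different nodes. Every internal wire and every free leg then gives a factor whose fixed moments have size $O(\sqrt k)$. Hölder's inequality bounds the Frobenius norm by $O(k^{-m+(l+L)/2})=O(k^{L/4})$. This proves the claim.

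**The remaining terms.** By Cauchy–Schwarz, the right side of (14) is $O(p^{-2s}\|B^\Sigma\|_F^2)$. After summing over the matrix entries, this squared norm factorises over the connected pieces of the deleted network. These pieces have $4s+2$ free legs in total.

A bare wire contributes $O(p)$, or $O(\sqrt p)$ per leg. A piece carrying $\bar{\mathcal T}$ contributes $O(\sqrt k)$ per external leg, and $O(k)=o(\sqrt p)$ per other leg. Every term with such a piece therefore has expected squared norm $o(p)$. This proves the first bound of the lemma.

For the second bound, apply $\Pi$ at both external ends and consider the terms with $s\ge1$. A bare external wire now contributes $\operatorname{tr}(\Pi\Sigma)=O(k^{3/2})$. So every piece containing an external leg contributes $O(\sqrt k)$ per external leg and $o(\sqrt p)$ per other leg. At least one such other leg exists, because the original network is connected. The term is therefore
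$$p^{-2s}\cdot k\cdot o(p^{2s})=o(k).\qquad\square$$
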